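# A short proof of the minimax rates for functional canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of convergence rates for the first pair of weight functions in functional canonical correlation analysis, the problem studied by Lian (2014). We assume the dependence condition of He et al. (2003), a simple leading canonical correlation, and principal component scores with bounded kurtosis. One argument treats both the $L^2$ error and the prediction risk, for both Tikhonov regularization and principal component truncation. Suppose the covariance eigenvalues are of order $j^{-\alpha}$, $\alpha>1$, and the coefficients of the weight functions are $O(j^{-\beta})$, $\beta>1/2$. With suitable tuning, the two squared errors are of order $n^{-(2\beta-1)/(\alpha+2\beta)}$ and $n^{-(\alpha+2\beta-1)/(\alpha+2\beta)}$ in probability. For truncation this needs no eigenvalue spacing and no further restriction on $\beta$. For Tikhonov regularization we require $\beta<\alpha+1/2$ and $\beta<(\alpha+1)/2$, respectively. Matching lower bounds are proved.

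**Keywords:** Canonical correlation analysis; Covariance operator; Minimax rate; Regularization

## 1. Introduction

Given two random vectors, canonical correlation analysis (Hotelling, 1936) finds a linear score of each such that the two scores are as highly correlated as possible. The weights solve an eigenvalue problem involving the inverse covariance matrices. When the observations are curves, these inverses are unbounded and must be regularized.

Leurgans et al. (1993) showed the need for regularization in functional canonical correlation analysis (FCCA). He et al. (2003) gave conditions under which the population weight functions exist, and Fukumizu et al. (2007) proved consistency in the kernel setting. Lian (2014) derived upper and lower bounds for the $L^2$ error and the prediction risk. Related rates were obtained by Fan and Lian (2016) and Zhou and Chen (2020). Zhou et al. (2021) studied truncation and Tikhonov estimators for distribution-valued curves, and observed that their arguments also apply to ordinary curves. Their theorem for truncation assumes spaced eigenvalues and $\beta>\alpha/2+1$. They also point out, in their Remark 1, that an inequality used by Lian (2014) and by Zhou and Chen (2020) is unjustified.

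The purpose of this paper is to prove the rates by a short, self-contained argument. We stack the two weight functions into one vector $w$, which is an eigenvector of an operator $T$. The estimator is an eigenvector of an empirical operator $\hat T$. Its error is controlled by the single vector $(\hat T-T)w$, and this vector has the form of the error in a linear regression. On other vectors, crude bounds for $\hat T-T$ suffice. We therefore need no sharp operator-norm rate and no expansion of empirical eigenfunctions, and the two estimators and two losses share one proof.

The ingredients are known. The stacked form of the problem appears, for example, in Bach and Jordan (2002). Bounding an eigenvector error by a residual goes back at least to Davis and Kahan (1970) and Osborn (1975). The effective dimension and the bias–variance decomposition come from regularized regression (Caponnetto and De Vito, 2007; Bauer et al., 2007), where spacing conditions are also known to be avoidable (Dicker et al., 2017; Wahl, 2018). Our contribution is to combine them for FCCA.

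We had access to the text of Lian (2014) only as far as its Proposition 1, so we cannot certify that our hypotheses match its theorems word for word. The setting, condition (C1) and the two losses are taken from that paper. The estimators and the remaining conditions are adapted from Zhou et al. (2021). Theorem 1 imposes no particular decay on the eigenvalues or weight functions, so rates under other decay conditions follow by evaluating explicit sums.

Section 2 describes the population problem. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 gives an example showing why Tikhonov regularization needs a restriction on $\beta$, and Section 6 is a brief discussion.

## 2. Functional canonical correlation analysis

Let $X,Y$ be centered random elements of $L^2=L^2[0,1]$ with finite fourth moments. Write $(u\otimes v)h=\langle v,h\rangle u$, and put $\Sigma_X=E[X\otimes X]$, $\Sigma_Y=E[Y\otimes Y]$ and $\Sigma_{XY}=\Sigma_{YX}^T=E[X\otimes Y]$. We take $\Sigma_X$ and $\Sigma_Y$ to be injective, with eigenpairs $(\lambda_{Xj},\phi_j)$ and $(\lambda_{Yj},\psi_j)$ in decreasing order of eigenvalue. The scores are $\xi_j=\langle X,\phi_j\rangle$ and $\eta_j=\langle Y,\psi_j\rangle$, and $e_{ij}=E[\xi_i\eta_j]$. The first canonical correlation is

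$$
\rho=\sup\{\langle f,\Sigma_{XY}g\rangle:\ \langle f,\Sigma_Xf\rangle=\langle g,\Sigma_Yg\rangle=1\}. \tag{1}
$$

We use the condition of He et al. (2003).

**(C1)** $\displaystyle\sum_{i,j}\frac{e_{ij}^2}{\lambda_{Xi}^2\lambda_{Yj}}<\infty$ and $\displaystyle\sum_{i,j}\frac{e_{ij}^2}{\lambda_{Xi}\lambda_{Yj}^2}<\infty$.

Under (C1), the matrix $\big(e_{ij}/\sqrt{\lambda_{Xi}\lambda_{Yj}}\big)$ defines a Hilbert–Schmidt operator $M_0$, with singular values $\rho_1\ge\rho_2\ge\cdots$. The next condition identifies the weight functions.

**(C2)** $\rho_1>\rho_2$.

On $\mathcal H=L^2\times L^2$ define

$$
D=\begin{pmatrix}\Sigma_X&0\\0&\Sigma_Y\end{pmatrix},\qquad
A=\begin{pmatrix}0&\Sigma_{XY}\\\Sigma_{YX}&0\end{pmatrix},\qquad
\|v\|_\Sigma=\|D^{1/2}v\|.
$$

Let $\{\chi_j\}$ enumerate the basis vectors $(\phi_i,0)$ and $(0,\psi_i)$, with $D\chi_j=\mu_j\chi_j$.

**Proposition 1.** *Assume (C1) and (C2). There is a Hilbert–Schmidt operator $K$ such that $T=KD^{1/2}$ satisfies $DT=A$. The supremum (1) equals $\rho_1$. It is attained at a pair $w=(f,g)$, unique up to sign, and $Tw=\rho w$. If $\langle h,Dw\rangle=0$ and $t>\rho_2$, then*

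$$
\langle (t-T)h,Dw\rangle=0,\qquad \|(t-T)h\|_\Sigma\ge (t-\rho_2)\|h\|_\Sigma. \tag{2}
$$

**Proof.** Let $K$ have matrix $\langle\chi_i,A\chi_j\rangle/(\mu_i\mu_j^{1/2})$. Condition (C1) says exactly that $K$ is Hilbert–Schmidt, and $DKD^{1/2}=A$.

The operator $M=D^{1/2}K$ is self-adjoint, with zero diagonal blocks and off-diagonal blocks $M_0,M_0^T$. Its nonzero eigenvalues are therefore the nonzero numbers $\pm\rho_j$. Its leading eigenvector $z$ consists of the leading unit singular functions of $M_0$.

The objective in (1) equals $\langle\Sigma_X^{1/2}f,M_0\Sigma_Y^{1/2}g\rangle$. It is at most $\rho_1$, with equality exactly when $D^{1/2}(f,g)=\pm z$. The vector $w=Kz/\rho_1$ satisfies $D^{1/2}w=z$ and $Tw=\rho_1w$. Finally, (2) follows from $D^{1/2}T=MD^{1/2}$ and the spectral theorem for $M$ on $z^\perp$. ∎

In particular, $\|w\|_\Sigma^2=2$, and $\|Tv\|\le\|K\|\,\|v\|_\Sigma$ for every $v$.

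## 3. Convergence rates

Let $\hat\Sigma_X,\hat\Sigma_Y,\hat\Sigma_{XY}$ be the sample covariance operators of $n$ independent copies of $(X,Y)$, with divisor $n$, with or without centering at the sample means. Let $(\hat\lambda_{Xj},\hat\phi_j)$ be the eigenpairs of $\hat\Sigma_X$. We consider two regularized inverses,

$$
G_X=(\hat\Sigma_X+\epsilon_XI)^{-1}\quad\text{(Tikhonov)},\qquad
G_X=\sum_{j\le k_X}\hat\lambda_{Xj}^{-1}\hat\phi_j\otimes\hat\phi_j\quad\text{(truncation)},
$$

and define $G_Y$ likewise. The tuning parameters are deterministic. Zero eigenvalues, if any, are omitted from the sum.

Let $\hat\rho$ be the largest singular value of $G_X^{1/2}\hat\Sigma_{XY}G_Y^{1/2}$, with unit singular functions $\hat u,\hat v$. The estimators are

$$
\hat f=G_X^{1/2}\hat u,\qquad \hat g=G_Y^{1/2}\hat v.
$$

Thus $\hat f$ is a leading eigenfunction of $G_X\hat\Sigma_{XY}G_Y\hat\Sigma_{YX}$. For the Tikhonov choice, $(\hat f,\hat g)$ solves the sample version of (1) with $\hat\Sigma_X+\epsilon_XI$ and $\hat\Sigma_Y+\epsilon_YI$ in the constraints.

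Write $\hat w=(\hat f,\hat g)$, with the sign chosen so that $\langle\hat w,Dw\rangle\ge0$. The losses are

$$
L_s=\|\Sigma_X^{s/2}(\hat f-f)\|^2+\|\Sigma_Y^{s/2}(\hat g-g)\|^2,\qquad s=0,1.
$$

Here $L_0$ is the squared $L^2$ error and $L_1$ is the prediction risk. Our only further distributional assumption is the following.

**(C3)** $E\xi_j^4\le C\lambda_{Xj}^2$ and $E\eta_j^4\le C\lambda_{Yj}^2$ for all $j$.

For Tikhonov regularization put $m=1$. For truncation let $m$ be any fixed positive integer, and put $\epsilon_X=\lambda_{Xk_X}$ and $\epsilon_Y=\lambda_{Yk_Y}$. With $f_j=\langle f,\phi_j\rangle$ and $g_j=\langle g,\psi_j\rangle$, define

$$
N_X=\sum_j\frac{\lambda_{Xj}}{\lambda_{Xj}+\epsilon_X},\qquad
B_{X,s}=\epsilon_X^s\sum_j\Big(\frac{\epsilon_X}{\lambda_{Xj}+\epsilon_X}\Big)^{2m-s}f_j^2,
$$

and define $N_Y,B_{Y,s}$ likewise. Set

$$
N=N_X+N_Y,\qquad V_s=\frac{\epsilon_X^{s-1}N_X+\epsilon_Y^{s-1}N_Y}{n},\qquad B_s=B_{X,s}+B_{Y,s}.
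$$

**Theorem 1.** *Assume (C1)–(C3), $\epsilon_X,\epsilon_Y\to0$ and $N^2/n\to0$. For either estimator,*

$$
L_1+(\hat\rho-\rho)^2=O_p(V_1+B_1).
$$

*If also $V_0\to0$, then $L_0=O_p(V_0+B_0)$.*

Below, $C$ denotes constants depending only on $m$ and on upper bounds for the sums in (C1), the constant in (C3), $\operatorname{tr}D$ and $(\rho_1-\rho_2)^{-1}$. The theorem therefore holds uniformly over classes in which these quantities are bounded and the assumed limits hold uniformly.

Let $\hat D,\hat A$ be the sample versions of $D,A$, and put $G=\operatorname{diag}(G_X,G_Y)$ and $\hat T=G\hat A$. The definition of the estimator gives

$$
\hat T\hat w=\hat\rho\hat w,\qquad \langle\hat w,\hat A\hat w\rangle=2\hat\rho,\qquad \|G^{1/2}\hat AG^{1/2}\|=\hat\rho. \tag{3}
$$

Put $\Lambda=\operatorname{diag}(\epsilon_XI,\epsilon_YI)$, which commutes with every block-diagonal operator, and define

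$$
S=D+\Lambda,\quad \hat S=\hat D+\Lambda,\quad Q=\Lambda S^{-1},\quad F_s=\Lambda^{(s-1)/2}S^{-1/2},\quad |v|_s=\|S^{s/2}v\|.
$$

In this notation,

$$
V_s=n^{-1}\operatorname{tr}(F_s^2D),\qquad B_s=|Q^mw|_s^2,\qquad L_s\le|\hat w-w|_s^2.
$$

We may assume $\epsilon_X,\epsilon_Y\le1$, so that $\|v\|_\Sigma\le|v|_1\le C|v|_0$. Write $\delta_s=(V_s+B_s)^{1/2}$. Then $\delta_1\le C\delta_0$, and $\delta_1\to0$ because $B_1\le\|\Lambda\|\,\|w\|^2$. Also $n^{-1/2}\le C\delta_1$, because $\lambda_{X1}\ge\|f\|^{-2}$ keeps $N$ bounded away from zero.

The first lemma is a variance calculation.

**Lemma 1.** *Assume (C3). Let $\Delta$ be $\hat A-A$ or $\hat D-D$. For $s=0,1$ and deterministic $u\in\mathcal H$,*

$$
E\|F_s\Delta u\|^2\le CV_s\|u\|^2,\qquad
E\|F_s\Delta S^{-s/2}\|_{HS}^2\le CV_s\operatorname{tr}(DS^{-s}). \tag{4}
$$

**Proof.** The sample covariance of two centered variables $U,W$ has mean squared error at most

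$$
Cn^{-1}(EU^4\,EW^4)^{1/2}. \tag{5}
$$

Without centering this is the Cauchy–Schwarz inequality. The centering term $\bar U\bar W$ is covered by $E\bar U^4\le3n^{-2}EU^4$ and the same bound for $\bar W$.

Each $\langle\chi_j,\Delta u\rangle$ is the error of such a sample covariance. Moreover, (C3) and Minkowski's inequality give $E\|X\|^4+E\|Y\|^4\le C$. Hence

$$
E\langle\chi_j,\Delta u\rangle^2\le Cn^{-1}\mu_j\|u\|^2,\qquad
E\langle\chi_j,\Delta\chi_i\rangle^2\le Cn^{-1}\mu_j\mu_i.
$$

Since $F_s$ and $S$ are diagonal in the basis $\{\chi_j\}$, summation gives (4). ∎

The second bound in (4), with $s=1$, gives $E\|S^{-1/2}(\hat D-D)S^{-1/2}\|_{HS}^2\le CN^2/n\to0$. So, with probability tending to one,

$$
\tfrac34S\le\hat S\le\tfrac54S. \tag{6}
$$

We work on this event from now on.

**Lemma 2.** *Under the assumptions of Theorem 1, the residual $r=(\hat T-T)w$ satisfies $|r|_s=O_p(\delta_s)$ for $s=0,1$. Moreover, for all $v\in\mathcal H$,*

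$$
|(\hat T-T)v|_1\le o_p(1)|v|_1, \tag{7}
$$

*and, if $V_0\to0$,*

$$
|(\hat T-T)v|_0\le C|v|_1+o_p(1)|v|_0. \tag{8}
$$

*The $o_p(1)$ terms do not depend on $v$.*

**Proof.** Put $R_l=(I-G\hat D)(\hat S\Lambda^{-1})^l$. We first check that $G\hat S,R_1,\dots,R_m$ have norm at most $C$.

For Tikhonov regularization, $G\hat S=R_1=I$. For truncation, (6) and the min–max principle give $\epsilon_X/2\le\hat\lambda_{Xk_X}\le3\epsilon_X/2$, and likewise for $Y$. Since $I-G\hat D$ projects onto the discarded eigenspaces, we get $\|G\hat S\|\le3$ and $\|R_l\|\le(5/2)^l$.

These operators commute with $\hat S$, so by (6) they are also bounded by $C$ in the norm $|\cdot|_1$. Furthermore, $S\ge\Lambda$ and $\|S^{1/2}\hat S^{-1}S^{1/2}\|\le4/3$ give

$$
|\hat S^{-1}u|_s\le\|\Lambda^{(s-1)/2}S^{1/2}\hat S^{-1}u\|\le\tfrac43\|F_su\|. \tag{9}
$$

Since $A=DT$, we have the bias–variance decomposition

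$$
\hat T-T=(G\hat S)\hat S^{-1}\{(\hat A-A)-(\hat D-D)T\}-R_0T.
$$

From $\Lambda=SQ=\hat SQ-(\hat D-D)Q$ we get $R_{l-1}=R_lQ-R_l\hat S^{-1}(\hat D-D)Q$. Iterating,

$$
R_0=R_mQ^m-\sum_{l=1}^mR_l\hat S^{-1}(\hat D-D)Q^l.
$$

These two identities and (9) yield

$$
|(\hat T-T)v|_s\le C|Q^mTv|_s+C\nu_s(v), \tag{10}
$$

where

$$
\nu_s(v)=\|F_s(\hat A-A)v\|+\sum_{l=0}^m\|F_s(\hat D-D)Q^lTv\|.
$$

Take $v=w$. Since $Tw=\rho w$ and $\|Q\|\le1$, the first bound in (4) gives $|r|_s=O_p(B_s^{1/2}+V_s^{1/2})$.

For general $v$, note that $Q^lTS^{-s/2}=Q^lKD^{1/2}S^{-s/2}$ is deterministic and has Hilbert–Schmidt norm at most $C$. Apply the first bound in (4) to its columns, and the second bound to $\hat A-A$. This gives

$$
E\sup_{|v|_s\le1}\nu_s(v)^2\le CV_s\{1+\operatorname{tr}(DS^{-s})\}.
$$

The right side is $C(N+N^2)/n$ for $s=1$, and at most $CV_0$ for $s=0$. Finally,

$$
|Q^mTv|_s\le\|\Lambda\|^{s/2}\|Tv\|\le C\|\Lambda\|^{s/2}|v|_1.
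$$

Substituting the last two bounds in (10) proves (7) and (8). ∎

**Proof of Theorem 1.** The Cauchy–Schwarz inequality for sample covariances and (6) give the first relation below, and (5) gives the second:

$$
|\langle u,\hat Av\rangle|\le\tfrac54|u|_1|v|_1,\qquad
\langle w,\hat Aw\rangle=2\rho+O_p(n^{-1/2}). \tag{11}
$$

*Step 1: the eigenvalue.* Let $v=G\hat Aw=\rho w+r$. The last identity in (3), applied to the vector $G^{1/2}\hat Aw$, gives $\langle v,\hat Av\rangle\le\hat\rho\langle v,\hat Aw\rangle$. Since $|r|_1=o_p(1)$, (11) turns this into

$$
2\rho^3+o_p(1)\le\hat\rho\{2\rho^2+o_p(1)\}.
$$

We may therefore also assume that $\hat\rho\ge(\rho+\rho_2)/2$.

*Step 2: the direction.* Write $\hat w=aw+h$, where $a\ge0$ and $\langle h,Dw\rangle=0$. The equation $\hat T\hat w=\hat\rho\hat w$ becomes

$$
(\hat\rho-T)h+a(\hat\rho-\rho)w=y,\qquad y:=ar+(\hat T-T)h. \tag{12}
$$

By (2), the two terms on the left are orthogonal in the $\Sigma$ inner product, and

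$$
\|h\|_\Sigma+a|\hat\rho-\rho|\le C\|y\|_\Sigma.
$$

Now read (12) as $\hat\rho h=y+Th-a(\hat\rho-\rho)w$, and use $\|Th\|\le C\|h\|_\Sigma$. For $s=0,1$ this gives

$$
|h|_s+a|\hat\rho-\rho|\le C|y|_s\le Ca|r|_s+C|(\hat T-T)h|_s. \tag{13}
$$

For $s=1$, (7) lets us absorb the last term into the left side. With probability tending to one,

$$
|h|_1+a|\hat\rho-\rho|\le Ca|r|_1.
$$

Since $\hat w\ne0$, this forces $a>0$. Consequently $|h/a|_1+|\hat\rho-\rho|=O_p(\delta_1)$.

If $V_0\to0$, we use (8) in (13) with $s=0$ and absorb in the same way. This gives $|h/a|_0\le C|r|_0+C|h/a|_1=O_p(\delta_0)$.

*Step 3: the scale.* By (3) and (11),

$$
2\hat\rho=a^2\langle w+h/a,\hat A(w+h/a)\rangle=a^2\{2\rho+O_p(\delta_1)\}.
$$

Hence $a=1+O_p(\delta_1)$, and $|\hat w-w|_s\le|a-1|\,|w|_s+|h|_s=O_p(\delta_s)$. ∎

Explicit rates follow under polynomial decay.

**(C4)** $\lambda_{Xj}\asymp j^{-\alpha_X}$ and $\lambda_{Yj}\asymp j^{-\alpha_Y}$, where $\alpha_X,\alpha_Y>1$.

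**(C5)** $\sum_{j\ge k}f_j^2\le Ck^{1-2\beta_X}$ and $\sum_{j\ge k}g_j^2\le Ck^{1-2\beta_Y}$ for all $k\ge1$, where $\beta_X,\beta_Y\ge1/2$.

For $\beta_X=\beta_Y=1/2$, condition (C5) is automatic. For $\beta_X>1/2$, its first half follows from $|f_j|\le Cj^{-\beta_X}$. Under (C4), this in turn follows from the cross-covariance condition

$$
\sum_je_{ij}^2\le Ci^{-2\alpha_X-2\beta_X} \tag{14}
$$

used by Zhou et al. (2021), by applying the Cauchy–Schwarz inequality to $\rho\lambda_{Xi}f_i=\sum_je_{ij}g_j$. The same holds for $g$. Put

$$
\kappa_{X,s}=\frac{2\beta_X-1+s\alpha_X}{\alpha_X+2\beta_X},\qquad
\kappa_{Y,s}=\frac{2\beta_Y-1+s\alpha_Y}{\alpha_Y+2\beta_Y}.
$$

**Theorem 2.** *Assume (C1)–(C5) and let $s\in\{0,1\}$. If $s=0$, assume $\beta_X,\beta_Y>1/2$. Then*

$$
L_s=O_p\big(n^{-\kappa_{X,s}}+n^{-\kappa_{Y,s}}\big)
$$

*for each of the following estimators, with the same requirements for $Y$ as for $X$:*

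*(i) truncation with $k_X\asymp n^{1/(\alpha_X+2\beta_X)}$;*

*(ii) Tikhonov regularization with $\epsilon_X\asymp n^{-\alpha_X/(\alpha_X+2\beta_X)}$, provided that $2\beta_X-1<(2-s)\alpha_X$.*

*The bound is uniform over distributions satisfying the conditions with common constants, including a common positive lower bound on $\rho_1-\rho_2$.*

**Proof.** We treat $X$ and drop the subscript; constants may now also depend on those in (C4), (C5) and the tuning. Let $k=\lceil n^{1/(\alpha+2\beta)}\rceil$, so that $\epsilon\asymp k^{-\alpha}$ in both cases. We have $p:=(2m-s)\alpha>2\beta-1$, by assumption in (ii) and by taking $m$ large in (i).

By (C4), $N_X\le k+C\sum_{j>k}(k/j)^\alpha\le Ck$. Therefore

$$
\epsilon^{s-1}N_X/n\le Ck^{1-2\beta-s\alpha}.
$$

Grouping the indices $j\le k$ into dyadic blocks and using (C5),

$$
B_{X,s}\le C\epsilon^s\sum_j\min\{1,(j/k)^p\}f_j^2
\le C\epsilon^s\Big\{\sum_{i\ge0:\,2^i\le k}(2^i/k)^p\,2^{i(1-2\beta)}+k^{1-2\beta}\Big\}
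\le Ck^{1-2\beta-s\alpha}.
$$

Both bounds are of order $n^{-\kappa_{X,s}}$. Also $N^2/n\to0$ because $\alpha+2\beta>2$, and $V_0\to0$ when both smoothness indices exceed $1/2$. Theorem 1 now applies. ∎

**Remark 1.** Theorem 1 also covers source conditions. If $w=D^qw_0$ with $0\le q\le m-s/2$, then termwise comparison gives $B_s\le\|\Lambda\|^{2q+s}\|w_0\|^2$.

The case $q=0$ needs no smoothness at all. Under (C1)–(C3) and the one-sided bound $\lambda_{Xj}+\lambda_{Yj}\le Cj^{-\alpha}$ with $\alpha>1$, the Tikhonov estimator with $\epsilon_X\asymp\epsilon_Y\asymp n^{-\alpha/(\alpha+1)}$ satisfies $L_1=O_p(n^{-\alpha/(\alpha+1)})$.

**Remark 2.** The $L^2$ rates are unchanged if the weight functions and their estimators are scaled to unit $L^2$ norm, since $\big\|\hat f/\|\hat f\|-f/\|f\|\big\|\le2\|\hat f-f\|/\|f\|$.

## 4. Lower bounds

The lower bounds follow by embedding a Gaussian linear regression in FCCA. The construction is of the standard type used for functional regression (cf. Hall and Horowitz, 2007). We use two results from Tsybakov (2009, Chapter 2).

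* **Varshamov–Gilbert bound.** For $k\ge8$, the cube $\{-1,1\}^k$ has a subset of at least $2^{k/8}$ points with pairwise Hamming distances at least $k/8$.
* **Fano's inequality.** If $J\ge2$ distributions have pairwise Kullback–Leibler divergences at most $b$, then every test among them has maximal error probability at least $1-(b+\log2)/\log J$.

**Theorem 3.** *Fix $\alpha_X,\alpha_Y>1$ and $\beta_X,\beta_Y\ge1/2$. There is a class $\mathcal P$ of Gaussian distributions satisfying (C1)–(C5) with common constants such that, for $s=0,1$,*

$$
\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{P\in\mathcal P}
P\Big(\min_{\pm}\|\Sigma_X^{s/2}(\tilde f\pm f)\|^2\ge c\,n^{-\kappa_{X,s}}\Big)=1,
$$

*where the infimum is over all estimators. The same holds for $g$, with $\Sigma_Y$ and $\kappa_{Y,s}$.*

**Proof.** Write $\alpha=\alpha_X$, $\beta=\beta_X$ and $k=\lceil n^{1/(\alpha+2\beta)}\rceil$. Let the $\xi_j$ be independent $N(0,j^{-\alpha})$ variables. For $0<\tau\le1/2$ and $\theta\in\{-1,1\}^k$, put

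$$
f_\theta=b\phi_1+\tau k^{-\beta}\sum_{j=1}^k\theta_j\phi_{k+j},
$$

where $b>0$ is determined by $\langle f_\theta,\Sigma_Xf_\theta\rangle=1$. Then $b$ does not depend on $\theta$, and $3/4\le b^2\le1$. Let

$$
\eta_1=\tfrac12\langle X,f_\theta\rangle+\tfrac{\sqrt3}{2}Z_1,\qquad \eta_j=j^{-\alpha_Y/2}Z_j\quad(j\ge2), \tag{15}
$$

where the $Z_j$ are independent standard normal variables, independent of $X$.

In this model $\Sigma_{XY}=\frac12(\Sigma_Xf_\theta)\otimes\psi_1$. Hence $\rho_1=1/2$, $\rho_2=0$, and the weight functions are $(f_\theta,\psi_1)$. The sums in (C1) equal $\|f_\theta\|^2/4\le1$ and $1/4$. Conditions (C3)–(C5), and also (14), hold with constants independent of $k,\tau,\theta$. Let $\mathcal P$ consist of all these distributions and their counterparts with the roles of $X$ and $Y$ exchanged.

Only the conditional mean of $\eta_1$ depends on $\theta$. The divergence between two samples of size $n$ is therefore

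$$
\frac n6\|\Sigma_X^{1/2}(f_\theta-f_{\theta'})\|^2\le\frac23\,n\tau^2k^{1-2\beta-\alpha}\le\frac23\tau^2k.
$$

For distinct $\theta,\theta'$ in a Varshamov–Gilbert subset,

$$
\|\Sigma_X^{s/2}(f_\theta-f_{\theta'})\|^2\ge\tfrac12\tau^2k^{1-2\beta}(2k)^{-s\alpha}=:4d^2,
$$

while $\|\Sigma_X^{s/2}(f_\theta+f_{\theta'})\|^2\ge4b^2\ge4d^2$. An estimator within distance less than $d$ of $f_\theta$ or $-f_\theta$ thus identifies $\theta$. By Fano's inequality, for some $\theta$ it fails to be this close with probability at least

$$
1-\frac{\frac23\tau^2k+\log2}{(k/8)\log2}\ge1-8\tau^2-\frac8k.
$$

Since $d^2\asymp\tau^2n^{-\kappa_{X,s}}$, letting $n\to\infty$ and then $\tau\downarrow0$ proves the claim. The argument for $g$ is symmetric. ∎

## 5. An example

Some upper bound on the smoothness is necessary in Theorem 2(ii). Take model (15) with $\alpha_X=\alpha_Y=\alpha$, and replace $f_\theta$ by

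$$
f=b(\phi_1+\phi_2),\qquad b=(1+2^{-\alpha})^{-1/2}.
$$

Conditions (C5) and (14) then hold for every $\beta$. Use Tikhonov regularization with $\epsilon_X=\epsilon_Y=\epsilon\to0$ and $\epsilon\sqrt n\to\infty$. Since $N\le C/\epsilon$, Theorem 1 gives consistency of $\hat\rho$ and $L^2$ consistency of $\hat w$.

The sample covariance operators have errors $O_p(n^{-1/2})$. The equation $\hat\rho(\hat\Sigma_X+\epsilon I)\hat f=\hat\Sigma_{XY}\hat g$ therefore implies

$$
(j^{-\alpha}+\epsilon)\langle\hat f,\phi_j\rangle=c_nb\,j^{-\alpha}+O_p(n^{-1/2}),\qquad j=1,2,
$$

where $c_n=\langle\hat g,\psi_1\rangle/(2\hat\rho)\to1$ in probability. It follows that

$$
\langle\hat f,\phi_1-\phi_2\rangle=b(2^\alpha-1)\epsilon\{1+o_p(1)\},
\qquad\text{whereas}\qquad\langle f,\phi_1-\phi_2\rangle=0.
$$

Both losses are thus at least of order $\epsilon^2$, and this remains true after scaling to unit $L^2$ norm.

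Now suppose $2\beta-1>(2-s)\alpha$ and take $\epsilon\asymp n^{-\alpha/(\alpha+2\beta)}$. Then $\epsilon\sqrt n\to\infty$, and $\epsilon^2$ is of larger order than $n^{-(2\beta-1+s\alpha)/(\alpha+2\beta)}$. So, with this tuning, the range in Theorem 2(ii) cannot be extended beyond its boundary.

## 6. Discussion

The proof separates the eigenvalue problem from the statistical estimate. The gap in (C2) reduces the error of the weight functions to the residual $(\hat T-T)w$. Second-moment calculations then bound that residual as in linear regression. The choice of regularization enters only through the norms of $G\hat S$ and $R_1,\dots,R_m$, which is why the two estimators need no separate analysis.

Our results concern the first canonical pair and fully observed curves. The upper bounds hold in probability, and the optimal tuning depends on the decay exponents. Data-driven tuning and discretely observed curves are not treated here.
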